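# The sharp bound on the mean inertia for parallel inertial viscosity methods with proximal mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel iteration in which each of finitely many proximal mappings on a real Hilbert space is evaluated at its own extrapolated point. The weights and the nonnegative inertial parameters are constant, and the weighted average of the mappings is assumed to have a fixed point. We prove that the iteration converges weakly, and that its viscosity version converges strongly, whenever the weighted mean of the inertial parameters is at most
$$\beta_*=\frac{\sqrt2}{1+\sqrt{\sqrt2-1}}=0.8604\ldots$$
The individual parameters may be arbitrarily large. The constant is optimal, already for two projections in the plane. If every inertial parameter is at least $1/2$, convergence is guaranteed exactly when the mean is below $1$, and $1/2$ cannot be lowered. For resolvents of general monotone bifunctions, no positive bound on the mean is sufficient.

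**Keywords.** Inertial viscosity method; Parallel algorithm; Proximal mapping; Sharp parameter bound; Zames–Falb multiplier.

## 1. Introduction

In what follows, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $T_1,\dots,T_m:H\to H$ be firmly nonexpansive, and let $\omega_1,\dots,\omega_m>0$ have sum $1$. We consider the problem
$$\text{find } x^*\in\Omega:=\operatorname{Fix}(T),\qquad T:=\sum_i\omega_iT_i. \tag{1.1}$$
If the $T_i$ have a common fixed point, then $\Omega=\bigcap_i\operatorname{Fix}(T_i)$.

In [1], Taiwo and Mewomo treated a split equilibrium problem and a variational inclusion in parallel, and gave each branch its own inertial parameter. Without the outer nonexpansive mapping, their update is (see [1, Algorithm 3.3])
$$x_{n+1}=\lambda_nf(x_n)+\sigma_nT_{1,n}\big(x_n+\theta_n(x_n-x_{n-1})\big)+\mu_nT_{2,n}\big(x_n+\varepsilon_n(x_n-x_{n-1})\big), \tag{1.2}$$
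where $f$ is a contraction, as in Moudafi's viscosity method [2]. The parameters $\theta_n$ and $\varepsilon_n$ are truncated so that both inertial terms are $o(\lambda_n)$. They then enter the analysis as small errors, and the difference between them plays no role. This suggests the following question.

*If the truncation is removed, how much inertia can a parallel method carry, and does it matter how the inertia is divided among the branches?*

For equal parameters the answer is classical. Inertia below $1$ is allowed for proximal mappings (Alvarez [3]), and inertia below $1/3$ is allowed for firmly nonexpansive mappings (Alvarez and Attouch [4]). Two different parameters have been studied for a single nonexpansive mapping [5, 6] and for a single forward–backward step [7].

The closest sharp results concern the momentum method
$$x_{n+1}=x_n+\beta(x_n-x_{n-1})-\gamma\nabla h\big(x_n+\vartheta(x_n-x_{n-1})\big). \tag{1.3}$$
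For the heavy-ball case $\vartheta=0$, Ghadimi et al. [8] gave a sufficient parameter region, and Goujaud et al. [9] constructed cycles on regular polygons. For smooth strongly convex $h$, Pasechnyuk-Vilensky and Takáč [10, 11] characterized worst-case rates by a feasibility problem. Their characterization covers stationary linear methods with one gradient evaluation per step. They also identified $\vartheta=1/2$ as the barrier for acceleration of (1.3). These results involve one nonlinear mapping at one point per step. They do not cover several independent mappings evaluated at different points, as in (1.2).

We answer the question for any number of proximal mappings with constant parameters $\theta_i\ge0$. Put $\bar\theta=\sum_i\omega_i\theta_i$, and assume $\Omega\neq\emptyset$.

* Convergence holds for every division of the inertia with mean $\bar\theta$ if and only if $\bar\theta\le\beta_*$ (Theorem 3.1).
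* If all $\theta_i\ge1/2$, the exact condition is $\bar\theta<1$. We also find the exact bound on the mean for a sequence of lower bounds on the $\theta_i$ that increases to $1/2$ (Theorem 3.2).
* For general firmly nonexpansive mappings, without viscosity, the dividing line is $6\bar\theta+\operatorname{Var}(\theta)=2$ (Theorem 3.3).

Our counterexamples are of the form (1.3) and adapt the polygons of [9]. The main contribution is the converse: at the stated thresholds, no system of several mappings is worse. We use the multipliers of Zames and Falb [12], applied to optimization in [13], and the continuation argument of Megretski and Rantzer [14]. The step that appears to be new is to give each branch a parallel sum of two fixed functions as its multiplier. This makes the estimate affine in $\theta_i$, so that only the mean remains.

Section 2 contains the tools. Section 3 contains the main theorems, some consequences and an application. Section 4 gives an explicit example, and Section 5 concludes.

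## 2. Preliminaries

A *proximal mapping* is a mapping $\operatorname{prox}_g=(I+\partial g)^{-1}$, where $g$ is proper, convex and lower semicontinuous.

**Lemma 2.1** (Moreau [15]). *A mapping $H\to H$ is a proximal mapping if and only if it is nonexpansive and is the gradient of a convex function.*

The class is therefore closed under convex combinations and under $P\mapsto P(p+\cdot)-Pp$. It contains all metric projections. It also contains $I-\gamma\nabla h$ when $h$ is convex, $\nabla h$ is $L$-Lipschitz and $0<\gamma\le1/L$. If $P$ is a proximal mapping, then $P$ and $I-P$ are firmly nonexpansive.

**Lemma 2.2** (see [16]). *Let $T$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$, and let $x_n-Tx_n\to0$. Then every weak sequential cluster point of $\{x_n\}$ lies in $\operatorname{Fix}(T)$. If also $\|x_n-p\|$ converges for each $p\in\operatorname{Fix}(T)$, then $\{x_n\}$ converges weakly to a point of $\operatorname{Fix}(T)$.*

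For $z=e^{\mathrm i\phi}$ we write
$$\zeta=1-\bar z,\qquad s=|\zeta|^2=2\operatorname{Re}\zeta\in[0,4],\qquad p_\theta=1+\theta\zeta .$$
Note that $z=1-s+\zeta$ and $\zeta^2=s\zeta-s$. For $x\in\ell^2(\mathbb Z;H)$, let $\hat x=\sum_nx_nz^{-n}$, with values in the complexification of $H$.

**Definition 2.1.** A *multiplier* is a function $M=\sum_{j\in\mathbb Z}c_j(1-z^{-j})$ with $c_j\ge0$ and $\sum_jc_j<\infty$.

The next lemma is the Zames–Falb inequality. We include its short proof.

**Lemma 2.3.** *Let $P$ be a proximal mapping with $P0=0$, let $y\in\ell^2(\mathbb Z;H)$, and put $u_n=Py_n$. For every multiplier $M$,*
$$\int_0^{2\pi}\operatorname{Re}\langle M\hat u,\hat y-\hat u\rangle\,d\phi\ge0 .$$

*Proof.* Write $P=\operatorname{prox}_g$ with $g(0)=\min g=0$. Since $y_n-u_n\in\partial g(u_n)$, we have $0\le g(u_n)\le\langle y_n-u_n,u_n\rangle$, so $\{g(u_n)\}$ is summable. Also
$$\langle y_n-u_n,u_n-u_{n-j}\rangle\ge g(u_n)-g(u_{n-j}).$$
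Sum over $n$, then over $j$ with weights $c_j$, and use Parseval's identity. □

**Lemma 2.4.** *Let $M$ be a multiplier with $\operatorname{Re}M>0$ for $z\ne1$. Let $N=a+bM$ with $a,b>0$, and let $t\ge0$. Then $(1/M+t/N)^{-1}$, extended by $0$ at $z=1$, is a multiplier.*

*Proof.* With $c=(b+t)/a$,
$$\Big(\frac1M+\frac tN\Big)^{-1}=\frac b{b+t}M+\frac t{(b+t)c}\Big(1-\frac1{1+cM}\Big).$$
Write $cM=\kappa(1-\chi)$, where $\kappa>0$ and $\chi$ has nonnegative Fourier coefficients with sum $1$. Then
$$\frac1{1+cM}=\frac1{1+\kappa}\sum_{l\ge0}\Big(\frac{\kappa\chi}{1+\kappa}\Big)^l$$
also has nonnegative Fourier coefficients with sum $1$. The claim follows. □

## 3. Main Results

### 3.1. The algorithm and its convergence analysis

**Assumption 3.1.** The mapping $f:H\to H$ is a contraction with coefficient $\nu\in[0,1)$, and one of the following holds:

(W) $\lambda_n=0$ for all $n$;

(S) $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.

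**Algorithm 3.1.** Parallel method with constant inertial parameters $\theta_1,\dots,\theta_m\ge0$.

*Initialization.* Choose $x_0,x_1\in H$.

*Step 1.* For $n\geq1$, put $d_n=x_n-x_{n-1}$ and compute $v_n=\sum_i\omega_iT_i(x_n+\theta_id_n)$.

*Step 2.* Compute $x_{n+1}=\lambda_nf(x_n)+(1-\lambda_n)v_n$. Increase $n$ and return to Step 1.

**Definition 3.1.** A finite list $(\omega_i,\theta_i)_{i\le m}$ is *admissible* if the following holds for every $H$, all proximal mappings $T_i$ with $\Omega\ne\emptyset$, and all starting points.

* Under (W), $\{x_n\}$ converges weakly to a point of $\Omega$.
* Under (S), $\{x_n\}$ converges strongly to the unique $x^*\in\Omega$ with $\langle(I-f)x^*,x-x^*\rangle\ge0$ for all $x\in\Omega$.

**Theorem 3.1.** *Every list with $\bar\theta\le\beta_*$ is admissible. For every $\beta>\beta_*$ there is an inadmissible list with $m=2$ and $\bar\theta=\beta$. For $\beta\in(\beta_*,1)$, the failure occurs with two projections in $\mathbb R^2$, under both (W) and (S), for a nonempty open set of starting pairs.*

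For $\tau\in[0,2/3]$, let $k(\tau)$ be the positive root of $\tau^2k^2+(2-\tau)^2k=2$, and put
$$\beta(\tau)=1-\tfrac12k(\tau)\tau^2,\qquad\vartheta(\tau)=\beta(\tau)-k(\tau). \tag{3.1}$$
We have $k(\tau)\le1$, and implicit differentiation shows that $k(\tau)$ increases. So $\vartheta(\tau)$ decreases from $\vartheta(0)=1/2$. Since $\vartheta(1/2)>0>\vartheta(2/3)$, it vanishes at a unique $\tau_0\in(1/2,2/3)$.

**Theorem 3.2.**

(i) *A list with all $\theta_i\ge1/2$ is admissible if and only if $\bar\theta<1$.*

(ii) *For $0<\tau\le\tau_0$, every list with all $\theta_i\ge\vartheta(\tau)$ and $\bar\theta\le\beta(\tau)$ is admissible.*

(iii) *If $\tau=4\sin^2(\pi/K)$ for an integer $K\ge9$, then for every $\beta>\beta(\tau)$ there is an inadmissible list with $m=2$, $\min_i\theta_i=\vartheta(\tau)$ and $\bar\theta=\beta$.*

We prove both theorems through five lemmas. The first two reduce convergence to a scalar inequality that does not depend on $m$. The next two verify that inequality, and the last one gives the counterexamples.

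Let $0\le\vartheta<\beta\le1$, and put
$$k=\beta-\vartheta,\qquad\delta=1-\beta,\qquad r=z-p_\beta=\zeta(z-\beta).$$
Then
$$r=-\tfrac12(1+\beta)s+\mathrm i\delta\sin\phi,\qquad|r|^2=s(\delta^2+\beta s). \tag{3.2}$$
For a multiplier $M$ and numbers $a,b>0$, put $X=\operatorname{Re}M$, $N=a+bM$, and
$$\begin{aligned}
G&=\operatorname{Re}(\bar rMp_\vartheta)+X|r|^2,\qquad\Delta=Mp_\vartheta+2Xr-\zeta N,\\
\Phi&=4\big(a+(b+k)X\big)G-k|\Delta|^2 .
\end{aligned}\tag{3.3}$$

**Definition 3.2.** The pair $(\vartheta,\beta)$ is *certified at* $\tau\in[0,4)$ if there are $a,b,c_0>0$ and a multiplier $M$ with finitely many terms such that $X>0$ for $z\ne1$,
$$\Phi\ge c_0\,s(s-\tau)^2\ \text{ for all } z,\qquad\text{and}\qquad\Delta/\zeta\to0\ \text{ as } s\to\tau .$$

For an arbitrary sequence $\{x_n\}$, we define $d_n$ and $v_n$ as in Algorithm 3.1 and put $e_n=x_{n+1}-v_n$.

**Lemma 3.1.** *Let $(\vartheta,\beta)$ be certified at $\tau$, and let all $\theta_i\ge\vartheta$. Suppose that either $\bar\theta<\beta$, or $\bar\theta=\beta$ and $\tau>0$. Then there is $\Gamma$ with the following property. For all proximal mappings with $T_i0=0$, every sequence $\{x_n\}_{n\in\mathbb Z}$ that vanishes for all sufficiently negative $n$, and every $J$,*
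$$\sum_{n\le J+1}\|d_n\|^2\le\Gamma^2\sum_{n\le J}\|e_n\|^2 . \tag{3.4}$$

*Proof.* **Step 1: A multiplier for each branch.** Put $t_i=\theta_i-\vartheta$ and $M_i=(1/M+t_i/N)^{-1}$. Each $M_i$ is a multiplier by Lemma 2.4. Let
$$\mu=\zeta N+\frac{a+bX}{a+(b+k)X}\,\Delta .$$
Then $|\mu|\le C|\zeta|$ for some constant $C$. For complex numbers $p$ and $Q$ with $\operatorname{Re}Q>0$, define
$$E(Q,p)=\frac{|\mu-Qp|^2}{4\operatorname{Re}Q}=\frac{|\mu/Q-p|^2}{4\operatorname{Re}(1/Q)},\qquad
F(Q,p)=\frac{|\mu+\bar Qp|^2}{4\operatorname{Re}Q}=\operatorname{Re}(\bar\mu p)+E(Q,p).$$

Let $z\neq1$. We have $p_{\theta_i}=p_\vartheta+t_i\zeta$ and $1/M_i=1/M+t_i/N$. The second expression for $E$ and the Cauchy–Schwarz inequality give
$$D_i:=E(M,p_\vartheta)+t_iE(N,\zeta)-E(M_i,p_{\theta_i})\ge0 .$$
Completing a square and inserting the definition of $\mu$, we find
$$\begin{aligned}
\operatorname{Re}(\bar\mu r)-E(M,p_\vartheta)-kE(N,\zeta)
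&=G-\frac{|\mu-\zeta N-\Delta|^2}{4X}-\frac{k|\mu-\zeta N|^2}{4(a+bX)}\\
&=\frac{\Phi}{4(a+(b+k)X)} .
\end{aligned}$$
Hence $\Lambda:=\operatorname{Re}(\bar\mu z)-\sum_i\omega_iF(M_i,p_{\theta_i})$ is a sum of three nonnegative terms:
$$\Lambda=\frac{\Phi}{4(a+(b+k)X)}+(\beta-\bar\theta)F(N,\zeta)+\sum_i\omega_iD_i . \tag{3.5}$$

We claim that $\Lambda\ge c_1s$ for some $c_1>0$. Outside any neighborhood of $\{s=\tau\}$, the first term gives such a bound. Near $\{s=\tau\}$ there are two cases.

If $\bar\theta<\beta$, we use $F(N,\zeta)\ge s\operatorname{Re}(\mu/\zeta)\ge as/2$. This holds near $s=\tau$ because $\Delta/\zeta\to0$.

If $\bar\theta=\beta$ and $\tau>0$, then some $t_i$ is positive. At $s=\tau$ we have $\mu/N-\zeta=0$ and $\mu/M-p_\vartheta=2Xr/M\ne0$. Since $\operatorname{Re}(1/N)>0$, it follows that $D_i>0$ there, and by continuity nearby. This proves the claim.

**Step 2: Square-summable sequences.** Let $x\in\ell^2(\mathbb Z;H)$ and $u_n^i=T_i(x_n+\theta_id_n)$. Maximizing a concave quadratic in $\hat u^i$ gives
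$$\operatorname{Re}\langle\hat u^i,\mu\hat x\rangle+\operatorname{Re}\langle M_i\hat u^i,p_{\theta_i}\hat x-\hat u^i\rangle\le F(M_i,p_{\theta_i})\|\hat x\|^2 .$$
Since $\hat e=z\hat x-\sum_i\omega_i\hat u^i$, we obtain
$$c_1s\|\hat x\|^2+\sum_i\omega_i\operatorname{Re}\langle M_i\hat u^i,p_{\theta_i}\hat x-\hat u^i\rangle\le\operatorname{Re}\langle\hat e,\mu\hat x\rangle .$$
Integrate, and use Lemma 2.3 and $\hat d=\zeta\hat x$. This yields
$$\|d\|_{\ell^2}\le\Gamma\|e\|_{\ell^2},\qquad \Gamma=C/c_1 .$$
The constant $\Gamma$ does not depend on the mappings $T_i$.

**Step 3: Continuation.** For $\rho\in[0,1)$, the mappings $\rho T_i$ are proximal. Put $e_n^\rho=x_{n+1}-\rho v_n$. Call $\rho$ *good* if $e^\rho\in\ell^2$ implies $x\in\ell^2$ for all sequences that vanish for sufficiently negative $n$. Clearly $0$ is good.

Let $\rho$ be good and $e^\rho\in\ell^2$. Step 2 and $\|v_n\|\le\|x_n\|+\|d_n\|$ give
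$$\|d\|_{\ell^2}\le\Gamma\|e^\rho\|_{\ell^2},\qquad\|x\|_{\ell^2}\le\frac{\Gamma+1}{1-\rho}\|e^\rho\|_{\ell^2}. \tag{3.6}$$
Any sequence can be redefined after the index $J+1$ so that $e_n^\rho=0$ for $n>J$. Thus (3.6) holds without a summability assumption if the left sides are summed over $n\le J+1$ and the right sides over $n\le J$.

Put $\rho'=\rho+(1-\rho)/(6\Gamma+6)$. We have $e^\rho=e^{\rho'}+(\rho'-\rho)v$, and the truncated norm of $v$ is at most three times that of $x$. The second inequality in (3.6) therefore bounds all truncated norms of $x$ by $2(\Gamma+1)(1-\rho)^{-1}\|e^{\rho'}\|_{\ell^2}$. So $\rho'$ is good.

Iterating gives good values that tend to $1$. Passing to the limit in the truncated first inequality proves (3.4). □

**Lemma 3.2.** *If $\bar\theta<1$ and the conclusion of Lemma 3.1 holds, then the list is admissible.*

*Proof.* Fix $p\in\Omega$. Replace $x_n$, $T_i$ and $f$ by $x_n-p$, $T_i(p+\cdot)-T_ip$ and $f(p+\cdot)-p$. The algorithm keeps its form, and now $p=0$ and $T_i0=0$. Put $\varphi_n=\|x_n\|^2$ and $\psi_n=\varphi_n-\bar\theta\varphi_{n-1}$. Below, $C$ denotes constants independent of the indices. Nonexpansiveness gives
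$$\|x_n-Tx_n\|\le\|d_{n+1}\|+\|d_n\|+\|e_n\|, \tag{3.7}$$
$$\|v_n\|^2\le\sum_i\omega_i\|x_n+\theta_id_n\|^2\le\varphi_n+\bar\theta(\varphi_n-\varphi_{n-1})+C\|d_n\|^2 . \tag{3.8}$$

**Step 1: A local estimate.** We show that, for integers $1\le j\le J$ and $L\ge1$, and with $x=x_{j-1}$,
$$\sum_{n=j}^{J+1}\|d_n\|^2\le C\Big(\frac{\|x\|^2}L+L\|x\|\,\|x-Tx\|+\|d_j\|^2+\sum_{n=j}^J\|e_n\|^2\Big). \tag{3.9}$$
Put $\tilde x_n=x_n$ for $n\ge j-1$, and $\tilde x_{j-1-l}=(1-l/L)_+x$ for $l\ge0$. Then $\tilde e_n=e_n$ for $n\ge j$. For $n<j$,
$$\|\tilde e_n\|\le\|\tilde d_{n+1}\|+\|\tilde d_n\|+\|(I-T)\tilde x_n\| .$$
We have $\sum_{n<j}\|\tilde d_n\|^2=\|x\|^2/L$. Since $I-T$ is firmly nonexpansive, and hence monotone, for $t\in[0,1]$ we have
$$\|(I-T)(tx)\|^2\le t\langle(I-T)(tx),x\rangle\le\|x\|\,\|x-Tx\| .$$
At most $L$ of the points $\tilde x_n$ with $n<j$ are nonzero. Applying (3.4) to $\tilde x$ gives (3.9).

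**Step 2: Case (W).** Here $e_n=0$, so $\sum_n\|d_n\|^2<\infty$ by (3.9). By (3.8),
$$(\varphi_{n+1}-\varphi_n)_+\le\bar\theta(\varphi_n-\varphi_{n-1})_++C\|d_n\|^2 .$$
As in [4], these positive parts are summable, so $\varphi_n$ converges. Since $p\in\Omega$ was arbitrary, (3.7) and Lemma 2.2 give weak convergence.

**Step 3: The increments in case (S).** Take $p=x^*$, the fixed point of $P_\Omega f$. After the normalization, $\langle f(0),x\rangle\le0$ on $\Omega$. Put $R_n=1+\|f(0)\|+\max_{l\le n}\|x_l\|$. Then $e_n=\lambda_n(f(x_n)-v_n)$ has norm at most $4\lambda_nR_n$.

We claim that for every $\eta>0$, all sufficiently large $j$, and all $J\ge j$,
$$\sum_{n=j}^{J+1}\|d_n\|^2\le\eta R_J^2\Big(1+\sum_{n=j}^J\lambda_n\Big). \tag{3.10}$$
Fix $L$, and let $j>L^4$ be so large that $\lambda_n\le L^{-3}$ for $n\ge j-L^4$. Applying (3.9) with $1$ in place of $L$ gives
$$\sum_{n=j-L^4}^{j}\|d_n\|^2\le CR_j^2 .$$
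So some $l\in(j-L^4,j]$ satisfies $\|d_{l-1}\|+\|d_l\|\le CR_jL^{-2}$. By (3.7), also $\|x_{l-1}-Tx_{l-1}\|\le CR_jL^{-2}$. Now (3.9), started at $l$, gives
$$\sum_{n=l}^{J+1}\|d_n\|^2\le CR_J^2\Big(\frac1L+\sum_{n=l}^J\lambda_n^2\Big)\le\frac CLR_J^2\Big(1+\sum_{n=j}^J\lambda_n\Big).$$
As $C$ does not depend on $L$, (3.10) follows.

**Step 4: Strong convergence.** Expand $\varphi_{n+1}=\|v_n+e_n\|^2$. Since $v_n-x_n=d_{n+1}-e_n$,
$$\langle v_n,f(x_n)-v_n\rangle\le-(1-\nu)\varphi_n+\langle f(0),x_n\rangle+CR_n(\|d_{n+1}\|+\lambda_nR_n).$$
Using (3.8), $\varphi_n\ge0$ and $\psi_n\le\varphi_n$, we get
$$\psi_{n+1}\le(1-\alpha_n)\psi_n+\alpha_n\rho_n+\varepsilon_n,$$
where
$$\alpha_n=(1-\nu)\lambda_n,\qquad\rho_n=\frac{2\langle f(0),x_n\rangle}{1-\nu},\qquad\varepsilon_n=C\big(\|d_n\|^2+\|d_{n+1}\|^2+\lambda_n^2R_n^2\big).$$
By (3.10), for each $\eta>0$, all large $j$, and all $J\ge j$,
$$\sum_{n=j}^J(\varepsilon_n-\eta R_J^2\alpha_n)\le\eta R_J^2 .$$
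The weights $\pi_n=\prod_{l=n+1}^J(1-\alpha_l)$ increase to $\pi_J=1$, and $\sum_{n=j}^J\pi_n\alpha_n\le1$. Summation by parts gives $\sum_{n=j}^J\pi_n\varepsilon_n\le2\eta R_J^2$. Hence
$$\psi_{J+1}\le\psi_j\prod_{n=j}^J(1-\alpha_n)+\max_{j\le n\le J}(\rho_n)_++2\eta R_J^2 . \tag{3.11}$$

First take $\eta=(1-\bar\theta)/8$ and fix a corresponding $j$. From (3.11) and $\varphi_n=\psi_n+\bar\theta\varphi_{n-1}$ we obtain
$$\max_{n\le J}\varphi_n\le CR_J+R_J^2/4 .$$
The left side equals $(R_J-1-\|f(0)\|)^2$, so $\{R_J\}$ is bounded.

Now (3.10) with $J=j$ gives $d_n\to0$. By (3.7) and Lemma 2.2, $\limsup_n\rho_n\le0$. In (3.11), let $J\to\infty$, then $j\to\infty$, then $\eta\to0$. We obtain $\limsup_n\psi_n\le0$. Thus $(1-\bar\theta)\limsup_n\varphi_n\le0$, and $x_n\to x^*$. □

We now construct the certificates. Define
$$q_{\vartheta,\beta}(s)=ks^2-\big((2-\beta)k-\vartheta\big)s+2\delta .$$
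Given $\tau$, we always choose
$$a=1+\tau(\delta-\tau),\qquad b=\vartheta+\tau,\qquad c=b+k=\beta+\tau .$$
For $M=\zeta$, substitution in (3.3) gives
$$G=\tfrac s2\,q_{\vartheta,\beta}(s),\qquad\Delta=\zeta(s-\tau)(z-c). \tag{3.12}$$
In this case $\Phi$ equals
$$\Phi_0=s\Big[(2a+cs)\,q_{\vartheta,\beta}(s)-k(s-\tau)^2\big((c-1)^2+cs\big)\Big]. \tag{3.13}$$

**Lemma 3.3.** *For $0\le\tau\le\tau_0$, the pair $(\vartheta(\tau),\beta(\tau))$ is certified at $\tau$.*

*Proof.* Take $M=\zeta$. By (3.1), $q_{\vartheta,\beta}(s)=k(s-\tau)^2$. So
$$\Phi_0=k\big(2a-(c-1)^2\big)s(s-\tau)^2 .$$
We have $b>0$ and $0\le\delta\le\tau\le2/3$. Hence $a\ge1-\tau^2>0$ and $2a-(c-1)^2\ge2-3\tau^2>0$. The condition on $\Delta$ follows from (3.12). □

At $\vartheta=0$, Lemma 3.3 reaches only $\beta(\tau_0)\approx0.8603$. The optimal constant needs a multiplier that also compares iterates eight steps apart.

**Lemma 3.4.** *The pair $(0,\beta_*)$ is certified at $\tau=2-\sqrt2=4\sin^2(\pi/8)$.*

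*Proof.* Write $\beta=k=\beta_*$. Then $q_{0,\beta}(\tau)=\tau\beta^2-2\sqrt2\beta+2=0$. Therefore
$$q_{0,\beta}(s)=\beta(s-\tau)(s-\tau'),\qquad\tau'=\sqrt2-\beta,\qquad\beta\tau\tau'=2\delta .$$
We take
$$M=\zeta+\epsilon(1-z^8),\qquad\epsilon=\frac{\tau-\tau'}{4\tau'} .$$
Rounded to five decimals,
$$\beta=0.86044,\quad b=\tau=0.58579,\quad\tau'=0.55377,\quad a=0.73861,\quad c=1.44623,\quad\epsilon=0.01445 .$$
Clearly $X\ge s/2$. At $s=\tau$ we have $z^8=1$, so $M=\zeta$ and $\Delta=0$ there. It remains to bound $\Phi$ from below.

**Step 1: Expansion around $M=\zeta$.** Put $S=\sin\phi$, $Y=\operatorname{Im}M$ and $h=1-b(1-b)s$, so that $S^2=s(4-s)/4$. From (3.3),
$$\Phi=4(a+bX)G+4\beta X\operatorname{Re}(\bar r\zeta N)-\beta|M-\zeta N|^2 .$$
By (3.2), this is the following quadratic polynomial in $(X,Y)$:
$$\begin{aligned}
\Phi={}&2(a+bX)\big[s(1-3\beta+\beta s)X+2\delta SY\big]+4\beta bsSXY\\
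&-\beta\big[h(X^2+Y^2)-a(1-2b)sX-2aSY+a^2s\big].
\end{aligned}$$
Its partial derivatives at $(s/2,S)$ are $sP_1(s)$ and $SP_2(s)$, where
$$\begin{aligned}
P_1&=\beta bs^2+(2a\beta+b-\beta b^2)s+a(2-5\beta-2\beta b)+4b\delta-\beta,\\
P_2&=2\beta bs^2+2(b-\beta b^2)s+2a(2-\beta)-2\beta .
\end{aligned}$$
With coefficients rounded to four decimals,
$$P_1\approx0.5040s^2+1.5616s-2.9784,\qquad P_2\approx1.0081s^2+0.5811s-0.0375 .$$
Differentiating (3.3) in $Y$ at a point where $\Delta=0$ gives the exact value
$$P_2(\tau)=2\delta(2a+c\tau)>0 .$$

We have $X=s/2+\xi$ and $Y=S-\upsilon$, where $\xi=\epsilon(1-\cos8\phi)$ and $\upsilon=\epsilon\sin8\phi$. Since $\xi^2+\upsilon^2=2\epsilon\xi$, Taylor's formula gives
$$\Phi=\Phi_0-P_2S\upsilon+\xi Z, \tag{3.14}$$
where
$$Z=sP_1+2bs(1-3\beta+\beta s)\xi-4b(\delta+\beta s)S\upsilon-2\epsilon\beta h .$$
From $0\le\xi\le2\epsilon$, $|S\upsilon|\le\epsilon$ and $h\le1$ we obtain
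$$Z\ge s(0.5s^2+1.56s-3.07)-0.03 . \tag{3.15}$$

**Step 2: Extraction of the double zero.** Put
$$\sigma=s-\tau,\qquad V=2+\sqrt2-s,\qquad W=(2-s)V,\qquad U=(4-s)W .$$
The double-angle formulas give $\sin4\phi=-SW\sigma$ and $2\cos4\phi=V^2\sigma^2-2$. Hence
$$\xi=\tfrac\epsilon2\,sUW\sigma^2,\qquad S\upsilon=\tfrac\epsilon2\,sU\sigma\big(1-\tfrac12V^2\sigma^2\big).$$
By (3.13),
$$\Phi_0=s\big[c_2\sigma^2+\beta(\tau-\tau')(2a+c\tau)\sigma\big],\qquad c_2=\beta\big(2a-(c-1)^2+c(\tau-\tau')\big)>1.139 .$$
Since $U(\tau)=8/\tau$, our choice of $\epsilon$ gives
$$\tfrac\epsilon2U(\tau)P_2(\tau)=\beta(\tau-\tau')(2a+c\tau).$$
Thus (3.14) becomes
$$\Phi=s\sigma^2\Big[c_2-\frac\epsilon2(\Theta_1+\Theta_2+\Theta_3)\Big], \tag{3.16}$$
where
$$\Theta_1=U(s)\frac{P_2(s)-P_2(\tau)}{s-\tau}+P_2(\tau)\frac{U(s)-U(\tau)}{s-\tau},\qquad\Theta_2=-\tfrac12UP_2V^2\sigma,\qquad\Theta_3=-UWZ .$$

**Step 3: The bound $\Theta_1+\Theta_2+\Theta_3\le147$.** The function $U$ decreases on $[0,2]$, and $|U|\le\sqrt2<U(\tau)$ on $[2,4]$. So the second term of $\Theta_1$ is nonpositive. The difference quotient of $P_2$ lies between $0$ and $1.18(1+s)$. Note also that $UW\ge0$.

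*Case I: $0\le s\le2$.* Applying $1-t\le e^{-t}$ to each linear factor gives
$$0\le U\le27.4e^{-s},\qquad UW\le187e^{-1.83s}.$$
Thus $\Theta_1\le27.4\cdot1.18<33$.

For $s\ge\tau$ we have $\Theta_2\le0$. For $s\le\tau$ we have $P_2\le1.18s$, $V^2\le11.7$ and $s(\tau-s)\le0.086$, so $\Theta_2<17$.

Finally, (3.15) gives $-Z\le3.07se^{-s/2}+0.03$. Hence
$$\Theta_3\le187\Big(\frac{3.07}{2.33\,e}+0.03\Big)<97 .$$

*Case II: $2\le s\le4$.* Here $|U|\le\sqrt2$, $V^2\le2$, $0<P_2\le18.5$ and $0<\sigma\le3.42$. So $\Theta_1<9$ and $\Theta_2<90$. By (3.15), $\Theta_3\le0$.

In both cases the sum is at most $147$. As $\epsilon/2<0.0073$, (3.16) gives $\Phi\ge0.06\,s(s-\tau)^2$. □

**Lemma 3.5.** *Let $0\le\vartheta<\beta<1$ and $K\ge3$, and suppose that $q_{\vartheta,\beta}(4\sin^2(\pi/K))<0$. Then there are two projections in $\mathbb C\cong\mathbb R^2$ with a common fixed point, and a list with $\min_i\theta_i=\vartheta$ and $\bar\theta=\beta$, with the following property. For all $f$ and $\{\lambda_n\}$ satisfying Assumption 3.1,*
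$$x_n-e^{2\pi\mathrm in/K}\to0$$
*for a nonempty open set of pairs $(x_0,x_1)$.*

*Proof.* Fix $z=e^{2\pi\mathrm i/K}$. For small $\omega>0$, put
$$(\omega_1,\theta_1)=(1-\omega,\vartheta),\qquad(\omega_2,\theta_2)=\Big(\omega,\vartheta+\frac k\omega\Big),\qquad u=p_\vartheta+\frac r{1-\omega}.$$
Let $T_2=I$, and let $T_1$ be the projection onto the regular polygon with vertices $uz^n$.

The vector $p_\vartheta-u$ lies in the interior of the normal cone at the vertex $u$ if
$$\operatorname{Re}(\bar ru\zeta)<0\qquad\text{and}\qquad\operatorname{Re}(\bar ru\bar\zeta)<0 .$$
At $\omega=0$, the first quantity equals $\frac s2q_{\vartheta,\beta}(s)<0$ by (3.12). The second equals the first plus $2\sin\phi\operatorname{Im}(\bar rp_\vartheta)$, and this added term is negative by (3.2). So both inequalities hold for small $\omega$. Consequently, $T_1$ has the constant value $uz^n$ near $p_\vartheta z^n$.

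Since $z=\omega_1u+\omega_2p_{\theta_2}$, the sequence $z^n$ is an orbit under (W). In general, while $w_n=x_n-z^n$ and $w_{n-1}$ are small,
$$w_{n+1}=(\omega+\gamma)w_n-\gamma w_{n-1}+O(\lambda_n),\qquad\gamma=\omega\theta_2\in(0,1).$$
Both roots of $t^2-(\omega+\gamma)t+\gamma$ lie in the open unit disc. Hence, if $j$ is large and $w_{j-1},w_j$ are small enough, then $w_n$ stays small and tends to $0$.

Finally, the map $d\mapsto\omega_1T_1(x+\vartheta d)+\gamma d$ is continuous and strongly monotone, and therefore onto. So the algorithm can be solved backward. The map $(x_0,x_1)\mapsto(x_{j-1},x_j)$ is thus continuous and onto, which gives the required open set. □

*Proof of Theorems 3.1 and 3.2.* All admissibility claims follow from Lemmas 3.1–3.4. For Theorem 3.2(i), we use $\tau=0$, where $(\vartheta(0),\beta(0))=(1/2,1)$.

No list with $\bar\theta\ge1$ is admissible. Indeed, for $T_i=I$ and (W) we have $d_{n+1}=\bar\theta d_n$.

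For the remaining claims, let $\tau=4\sin^2(\pi/K)$. If $K=8$, put $(\vartheta,\beta_0)=(0,\beta_*)$. If $K\ge9$, then $\tau<1/2<\tau_0$, and we put $(\vartheta,\beta_0)=(\vartheta(\tau),\beta(\tau))$.

The function $\beta\mapsto q_{\vartheta,\beta}(\tau)$ is strictly convex and vanishes at $\beta_0$. Its value at $1$ is
$$\tau\big[(1-\vartheta)\tau-(1-2\vartheta)\big].$$
This is negative for $K=8$. For $K\ge9$ it is nonpositive, because (3.1) gives, with $k=k(\tau)$ and $\delta=1-\beta_0$,
$$1-\vartheta=k+\delta\le2k,\qquad1-2\vartheta=2k\tau+\delta\vartheta+\delta^2\ge2k\tau .$$
Hence $q_{\vartheta,\beta}(\tau)<0$ for all $\beta\in(\beta_0,1)$, and Lemma 3.5 applies. □

### 3.2. Some further results

For $\vartheta\in[0,1]$, let $B(\vartheta)$ be the infimum of $\bar\theta$ over all inadmissible lists with every $\theta_i\ge\vartheta$.

**Corollary 3.1.** *We have $B(0)=\beta_*$, and $B(\vartheta)=1$ if and only if $\vartheta\ge1/2$. Moreover,*
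$$1-B(\vartheta)\sim(\tfrac12-\vartheta)^2\qquad\text{as }\vartheta\uparrow\tfrac12 .$$

*Proof.* Theorems 3.1 and 3.2(i) give $B(0)=\beta_*$ and $B=1$ on $[1/2,1]$. The function $B$ is nondecreasing. For $\tau_K=4\sin^2(\pi/K)$ and $K\ge9$, Theorem 3.2 gives $B(\vartheta(\tau_K))=\beta(\tau_K)<1$.

Since $k(\tau)=\frac12+\frac\tau2+O(\tau^2)$, we have $\frac12-\vartheta(\tau)\sim\tau/2$ and $1-\beta(\tau)\sim\tau^2/4$. The remaining claims follow from $\tau_K\to0$ and $\tau_{K+1}/\tau_K\to1$. □

The resolvent of a monotone equilibrium bifunction is firmly nonexpansive, but it need not be a proximal mapping. In that class the answer is different. Put $\operatorname{Var}(\theta)=\sum_i\omega_i(\theta_i-\bar\theta)^2$. The proof below extends the energy argument of [4] and tests sharpness on rotations, as in [6].

**Theorem 3.3.** *Assume (W).*

(i) *If $6\bar\theta+\operatorname{Var}(\theta)<2$, then Algorithm 3.1 converges weakly to a point of $\Omega$ for all firmly nonexpansive $T_i$ with $\Omega\ne\emptyset$.*

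(ii) *If $6\bar\theta+\operatorname{Var}(\theta)>2$, then there are resolvents $T_i$ of continuous monotone bifunctions on $\mathbb R^2$ with $\Omega=\{0\}$ for which some orbit does not converge.*

*In particular, no positive bound on $\bar\theta$ alone guarantees convergence in this class.*

*Proof.* (i) Normalize as in Lemma 3.2, and put $y_n=x_n+\bar\theta d_n$. The mappings $2T_i-I$ are nonexpansive, so
$$\|2x_{n+1}-y_n\|^2\le\sum_i\omega_i\|x_n+\theta_id_n\|^2=\|y_n\|^2+\operatorname{Var}(\theta)\|d_n\|^2 .$$
Equivalently,
$$\varphi_{n+1}+\|d_{n+1}-\bar\theta d_n\|^2\le\|y_n\|^2+\tfrac12\operatorname{Var}(\theta)\|d_n\|^2 .$$
Expanding and using $2\langle d_{n+1},d_n\rangle\le\|d_{n+1}\|^2+\|d_n\|^2$, we get
$$\psi_{n+1}+(1-\bar\theta)\|d_{n+1}\|^2\le\psi_n+\big(2\bar\theta+\tfrac12\operatorname{Var}(\theta)\big)\|d_n\|^2 .$$
The coefficient on the right is smaller than $1-\bar\theta$. So $\psi_n$ is bounded above, and hence $\varphi_n$ and $\psi_n$ are bounded. Summing gives $\sum_n\|d_n\|^2<\infty$. We conclude as in Step 2 of Lemma 3.2.

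(ii) As $s\to0$,
$$\Big(\sum_i\omega_i|p_{\theta_i}|\Big)^2=1+\big(\bar\theta+\bar\theta^2+\operatorname{Var}(\theta)\big)s+O(s^2),$$
$$|2z-p_{\bar\theta}|^2=1+(2-5\bar\theta+\bar\theta^2)s+O(s^2).$$
So, for some $z\ne1$, the number $w=(2z-p_{\bar\theta})/\sum_i\omega_i|p_{\theta_i}|$ satisfies $|w|<1$.

Let $T_i$ be multiplication by $t_i=\frac12(1+w|p_{\theta_i}|/p_{\theta_i})$ on $\mathbb C$. Then $|t_i|<1$ and $\operatorname{Re}(1/t_i)>1$. Thus $\Omega=\{0\}$, and $T_i$ is the resolvent of the monotone bifunction $(x,y)\mapsto\langle(1/t_i-1)x,y-x\rangle$. Since $\sum_i\omega_it_ip_{\theta_i}=z$, the sequence $x_n=z^n$ is an orbit.

The last assertion holds because a list with a given positive mean can have arbitrarily large variance. □

### 3.3. An application

Let $A:H\to H_2$ be a nonzero bounded linear operator into a real Hilbert space $H_2$. Let $C_1\subset H$ and $C_2\subset H_2$ be closed and convex, and let $g$ be proper, convex and lower semicontinuous on $H$. Suppose that
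$$\Sigma=\{x\in C_1:Ax\in C_2\}\cap\operatorname{argmin}g\ne\emptyset .$$

**Corollary 3.2.** *Let $0<\gamma\le\|A\|^{-2}$ and*
$$T_1=P_{C_1},\qquad T_2=I-\gamma A^*(I-P_{C_2})A,\qquad T_3=\operatorname{prox}_g .$$
*Suppose that $\bar\theta\le\beta_*$, or that all $\theta_i\ge1/2$ and $\bar\theta<1$. Under (S), Algorithm 3.1 converges strongly to the fixed point of $P_\Sigma f$.*

*Proof.* The mapping $T_2$ is a gradient step for $\frac12\operatorname{dist}(Ax,C_2)^2$, whose gradient is $\|A\|^2$-Lipschitz. So all three mappings are proximal. Their common fixed points form $\Sigma$, and hence $\Omega=\Sigma$. Apply Theorems 3.1 and 3.2. □

## 4. Numerical Example

**Example 4.1.** Take two branches with equal weights, as in the experiment of [1]. In $\mathbb C$, let
$$z=e^{\mathrm i\pi/6},\qquad u=1.95\sqrt3-2.9+0.05\,\mathrm i\approx0.4775+0.05\,\mathrm i,$$
and let $\Pi$ be the regular $12$-gon with vertices $uz^n$. The angle between $u$ and $1-u$ is about $11.4^\circ$, which is less than $15^\circ$. Hence $P_\Pi(z^n)=uz^n$. Direct substitution shows that $x_n=z^n$ solves
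$$x_{n+1}=\tfrac12P_\Pi(x_n)+\tfrac12\big(x_n+1.9(x_n-x_{n-1})\big).$$
As in Lemma 3.5, this cycle is attracting and persists under (S). Table 1 compares it with other divisions of the inertia. Its second and third rows have the same mean and opposite outcomes.

**Table 1.** Two proximal mappings with equal weights.

| $(\theta_1,\theta_2)$ | $\bar\theta$ | Outcome | Reason |
|---|---|---|---|
| $(0,\ 1.72)$ | $0.86$ | admissible | Theorem 3.1 |
| $(0,\ 1.9)$ | $0.95$ | a $12$-cycle is possible | Example 4.1 |
| $(0.5,\ 1.4)$ | $0.95$ | admissible | Theorem 3.2(i) |
| $(0.5,\ 1.49)$ | $0.995$ | admissible | Theorem 3.2(i) |

## 5. Conclusion

For fixed proximal mappings whose average has a fixed point, the parallel inertial viscosity method with constant parameters needs no truncation if the mean inertia is at most $\beta_*$. This bound is optimal and does not depend on the number of branches or on the dimension. If every branch has inertia at least $1/2$, it is replaced by $\bar\theta<1$. For general equilibrium resolvents, the variance must also be controlled.

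Theorems 3.1 and 3.2 do not cover general compositions of proximal mappings, the self-adaptive step size, or the outer nonexpansive mapping used in [1]. On $(0,1/2)$, we have determined $B(\vartheta)$ exactly only at the points of Theorem 3.2(iii). The equality case of Theorem 3.3 is not treated.

## References

[1] A. Taiwo, O.T. Mewomo, Inertial viscosity with alternative regularization for certain optimization and fixed point problems, J. Appl. Numer. Optim. 4 (2022), 405–423.

[2] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.

[3] F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, SIAM J. Control Optim. 38 (2000), 1102–1119.

[4] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3–11.

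[5] Q.L. Dong, Y.J. Cho, Th.M. Rassias, General inertial Mann algorithms and their convergence analysis for nonexpansive mappings, in: Applications of Nonlinear Analysis, Springer, 2018, 175–191.

[6] D. Cortild, J. Peypouquet, Krasnoselskii–Mann iterations: inertia, perturbations and approximation, arXiv:2401.16870.

[7] P.R. Johnstone, P. Moulin, Local and global convergence of a general inertial proximal splitting scheme, arXiv:1602.02726.

[8] E. Ghadimi, H.R. Feyzmahdavian, M. Johansson, Global convergence of the heavy-ball method for convex optimization, arXiv:1412.7457.

[9] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[10] D. Pasechnyuk-Vilensky, M. Takáč, Two answers on heavy-ball dynamics, arXiv:2610.09912.

[11] D. Pasechnyuk-Vilensky, M. Takáč, Exact (non-)accelerations of heavy-ball discretizations, arXiv:2611.13584.

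[12] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968), 89–108.

[13] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57–95.

[14] A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, IEEE Trans. Automat. Control 42 (1997), 819–830.

[15] J.J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965), 273–299.

[16] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
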